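\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\setcitestyle{authoryear}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPTsim}{\mathrm{OPT}_{\mathrm{sim}}}
\newcommand{\OPTseq}{\mathrm{OPT}_{\mathrm{seq}}}

\begin{document}

\title{Acquiring Many Coordinatewise Signals under Limited Liability,\\ via Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papireddygari and Waggoner found the cheapest limited liability menu that induces an agent to acquire one costly signal, and left the case of several signals open.
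We extend their theorem to $n$ conditionally independent signals, each measuring its own coordinate of a finite outcome.
The prior must have full support but may be arbitrarily correlated.
If the agent picks her signals simultaneously, we give the minimum expected payment and an optimal menu in closed form, for every target set and every monotone cost function.
If she picks them sequentially at additive costs, the same shape of menu can overpay exponentially.
We give another closed-form menu that costs at most $e$ times the simultaneous optimum, and prove that no family of menus achieves a smaller constant.
Finally, we show that a sequential agent needs only a rent bounded by the largest of $n$ single-signal constants, and we determine this rent exactly for a class that includes all erasure signals.
\end{abstract}

\section{Introduction}
A principal who pays an expert for a forecast usually cannot see how much research went into it.
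He can only compare the forecast with what later happens.
\citet{pw2022} asked how cheaply he can induce the research when payments must be nonnegative.
Their main result (their Theorem 1) concerns a single signal $S$ of cost $\kappa$.
If $p_0$ is the prior and $p_S$ the posterior, then an optimal scoring rule is given by the \emph{pointed polyhedral cone}
\begin{equation} \label{eqn:pw}
  G^*(p) = \frac{\kappa}{L-1} \max_{\omega} \frac{p(\omega)}{p_0(\omega)},
  \qquad \text{where } L = \E \max_{\omega} \frac{p_S(\omega)}{p_0(\omega)} .
\end{equation}
The first open direction they list is the case of more than one signal.

This paper studies the following version of that problem.
\begin{enumerate}
  \item A principal offers a menu of contracts on an outcome with $n$ coordinates.
  \item For each coordinate, the agent can privately buy a noisy measurement. She decides which ones to buy either all at once, or one at a time while watching the results.
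  \item The agent selects a contract.
  \item The outcome is observed and the contract is paid.
\end{enumerate}
Two difficulties are new.
The agent can do part of the work and invent the rest, in exponentially many ways.
She can also quit after disappointing early findings, so incentives are needed even after very unlikely histories.

\paragraph{Examples.}
A retailer may ask an analyst to survey $n$ regional markets and later observe demand in each.
A lender may ask for audits of $n$ borrowers and later see who defaults.
In both cases the coordinates are correlated, so work on one of them helps the agent to bluff about the others.

\paragraph{Limited liability.}
As in \citet{pw2022}, payments are nonnegative and have no upper bound, the agent is risk neutral, and ties are broken in favor of the principal.
Because the agent can earn something by guessing, she must be left a \emph{rent}, meaning an expected payment in excess of her costs.

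\subsection{Our results}
Throughout, the prior has full support on a finite product space, signal $i$ depends only on coordinate $i$, and the signals are independent given the outcome.
Let $L_i$ be the number $L$ in (\ref{eqn:pw}) for signal $i$.
The principal wants the agent to acquire a set $B$ of signals.
When signal $i$ costs $\kappa_i$, let $K = \sum_{i \in B} \kappa_i$ be the total cost, and let $\rho = \max_{i \in B} \kappa_i/(L_i-1)$ be the largest single-signal rent.

\paragraph{Simultaneous acquisition.}
For any monotone cost function $c$, the minimum payment is exactly
\[ \max_{\emptyset \neq D \subseteq B} ~ \frac{c(B) - c(B \setminus D)}{1 - \prod_{i \in D} L_i^{-1}} , \]
and an explicit cone attains it (Theorem \ref{thm:sim}).
The value does not depend on the prior.
The case $n=1$ is (\ref{eqn:pw}).

\paragraph{Sequential acquisition.}
Now let costs be additive.
Scaling the cone (\ref{eqn:pw}) until a sequential agent complies can cost exponentially more than necessary.
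We give a different cone, which amounts to checking a random subset of the agent's answers.
It costs at most $\min_{a \geq \rho} a e^{K/a}$, which is at most $e$ times the simultaneous optimum (Theorem \ref{thm:seq}).
For every $K$ and $\rho$, this is the best possible guarantee over all menus.
It follows that the worst-case ratio of the sequential optimum to the simultaneous one is exactly $e$ (Theorem \ref{thm:tight}).

\paragraph{Bounded rent.}
Still with additive costs, one menu elicits every adaptive plan at its expected cost plus a fixed rent.
The rent is any number above $\max_i \kappa_i C_i$, where $C_i$ depends only on the noise in signal $i$ (Theorem \ref{thm:rent}).
Thus $n$ signals of a fixed kind and cost $\kappa$ can be bought for $n\kappa + O(1)$, uniformly over full-support priors.
For a class that includes all erasure signals, the sequential optimum is exactly $K + \rho$.

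We do not find the exact sequential optimum for general signals.
Nor do we solve the case of several signals about the same coordinate; Section \ref{sec:future} shows that our conclusions can fail there.

\subsection{Related work}
\paragraph{Information acquisition.}
We take the objective, the convex representation of menus, and the cone from \citet{pw2022}.
Scoring rules for one signal under bounded payments are optimized by \citet{hlsw2020}, by \citet{chenyu2021} under partial knowledge, and by \citet{liusaona2026} under risk aversion.
\citet{chen2023} learn a scoring rule online for an explicit list of effort levels.
\citet{whitmeyer2022} minimize payments when the agent may choose any experiment, and \citet{gromb2007} compare buying two signals about one binary project from one expert or from two.

The closest model to ours is that of \citet{hslw2023}, who also have one signal per coordinate and both simultaneous and sequential agents.
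Their coordinates are independent uniform bits, and their main results concern erasure signals.
They cap the payment and maximize the value of the signals acquired, obtaining NP-hardness and constant approximations.
We minimize expected payment without a cap, and allow correlated coordinates and arbitrary finite noise.

\paragraph{Contract theory.}
The idea that bundling tasks lowers limited liability rents is due, for hidden actions, to \citet{laux2001}.
\citet{saig2026} compute optimal all-or-nothing contracts for heterogeneous tasks and for certain dependent ones.
Theorem \ref{thm:sim} is the counterpart of such results for information acquisition, and the maximization in Corollary \ref{cor:additive} is of the same kind as theirs.
Their agent observes nothing while working, and they list adaptive agents as an open direction.
Rules in which a single wrong answer forfeits the whole payment, which we use in Section \ref{sec:rent}, appear in \citet{shah2016} and \citet{hslw2023}.

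\paragraph{Information leakage.}
The number $\ln L_i$ is the \emph{maximal leakage} of signal $i$ \citep{issa2020}.
Our Lemma \ref{lemma:forge} is a conditional form of the ``miracle'' theorem of \citet{alvim2012}, which bounds the factor by which a signal can raise any nonnegative gain.

\section{Preliminaries}
We first describe the setting and the principal's problem, and then collect three lemmas.

\paragraph{Information structure.}
Let $N = \{1,\dots,n\}$.
The outcome $W$ takes values in a finite set $\Omega = \Omega_1 \times \dots \times \Omega_n$, and its prior $p_0$ is positive on all of $\Omega$.
Signal $S_i$ takes values in a finite set $\Sigma_i$.
Given $W = \omega$, the signals are independent and $S_i = \sigma$ with probability $P_i(\sigma \mid \omega_i)$.
We discard realizations that never occur.

A \emph{history} $s_A = (s_i)_{i \in A}$ lists realizations of the signals in a set $A \subseteq N$.
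Its likelihood and its probability are
\[ P(s_A \mid \omega) = \prod_{i \in A} P_i(s_i \mid \omega_i), \qquad q(s_A) = \sum_{\omega} p_0(\omega) P(s_A \mid \omega) > 0 , \]
and it induces a posterior $p_{s_A}$ on $\Omega$.
Define
\[ m_i(\sigma) = \max_{x \in \Omega_i} P_i(\sigma \mid x), \qquad L_i = \sum_{\sigma \in \Sigma_i} m_i(\sigma), \qquad L_D = \prod_{i \in D} L_i . \]
By Bayes' rule, $L_i = \E \max_\omega p_{S_i}(\omega)/p_0(\omega)$, in agreement with (\ref{eqn:pw}).
We assume that no signal is independent of $W$, which is equivalent to $L_i > 1$ for all $i$.

\paragraph{Menus.}
A \emph{contract} is a function $t : \Omega \to \reals_{\geq 0}$, so limited liability is built in.
A \emph{menu} $T$ is a finite nonempty set of contracts.
Finiteness loses nothing, as there are finitely many histories.
An agent with belief $p$ expects the payment $G(p) = \max_{t \in T} \sum_\omega p(\omega) t(\omega)$.
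This is the convex function of a proper scoring rule \citep{savage1971,pw2022}, and we often call $G$ itself the menu.
It is a \emph{pointed polyhedral cone (PPC) at $p_0$} if all its contracts have the same expectation under $p_0$.

It is convenient to weight each history by its probability:
\begin{equation} \label{eqn:U}
  U(s_A) := q(s_A) \, G(p_{s_A}) = \max_{t \in T} \sum_{\omega} p_0(\omega) \, t(\omega) \, P(s_A \mid \omega) .
\end{equation}
The expected payment to an agent who acquires $A$ is $V(A) = \sum_{s_A} U(s_A)$.
The \emph{gain} from signal $i \notin A$ at history $s_A$ is the resulting increase in conditional expected payment,
\[ g_i(s_A) = \frac{\sum_{\sigma \in \Sigma_i} U(s_A,\sigma) - U(s_A)}{q(s_A)} . \]

\paragraph{The minimum payment problem.}
A \emph{simultaneous} agent picks a set $A$ and bears a cost $c(A)$, where $c$ is monotone and $c(\emptyset) = 0$.
A \emph{sequential} agent follows a \emph{plan}, a decision tree that at each history either stops or acquires one more signal.
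For sequential agents, costs are always additive: signal $i$ costs $\kappa_i > 0$.

A menu \emph{elicits} a set or a plan if no other choice available to the agent has a higher expected payment net of costs.
Participation is automatic, since acquiring nothing yields $G(p_0) \geq 0$.
Fix a nonempty target set $B \subseteq N$.
Let $\OPTsim$ and $\OPTseq$ be the infimum of $V(B)$ over menus that elicit $B$ from the respective agent.
For additive costs, $\OPTsim \leq \OPTseq$, and we write
\[ K = \sum_{i \in B} \kappa_i, \qquad \rho_i = \frac{\kappa_i}{L_i - 1}, \qquad \rho = \max_{i \in B} \rho_i . \]

\begin{example} \label{example:erasure}
Let $W$ be uniform on $\{0,1\}^n$ and let $B = N$.
Each signal costs $1$, reveals its bit with probability $1/2$, and is blank otherwise.
Then $L_i = 3/2$ and $\rho = 2$.
Using (\ref{eqn:pw}) on each coordinate separately costs $3n$.
Theorems \ref{thm:sim} and \ref{thm:rent} will give
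\[ \OPTsim = \frac{n}{1 - (2/3)^n}, \qquad \OPTseq = n+2 . \]
Under the menu $\alpha \max_\omega p(\omega)/p_0(\omega)$, the last signal has gain $\alpha/2$ after $n-1$ blanks.
So a sequential agent requires $\alpha \geq 2$, and the expected payment is then at least $2 (3/2)^n$.
\end{example}

\subsection{Useful facts}
The first fact limits how much any menu can reward additional signals.

\begin{lemma} \label{lemma:forge}
For every menu, all disjoint $A,D \subseteq N$, and every history $s_A$, we have $\sum_{s_D} U(s_A,s_D) \leq L_D \, U(s_A)$.
In particular, $V(A \cup D) \leq L_D V(A)$, and $g_i(s_A) \leq (L_i - 1) G(p_{s_A})$ for $i \notin A$.
\end{lemma}
\begin{proof}
For each $\omega$, we have $P(s_A,s_D \mid \omega) \leq P(s_A \mid \omega) \prod_{i \in D} m_i(s_i)$.
Contracts are nonnegative, so (\ref{eqn:U}) gives $U(s_A,s_D) \leq U(s_A) \prod_{i \in D} m_i(s_i)$.
Now sum over $s_D$.
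\end{proof}

Next we relate plans to gains.
By telescoping, the agent's expected utility from a plan is
\begin{equation} \label{eqn:telescope}
  G(p_0) + \E \sum_{(s,i)} \big( g_i(s) - \kappa_i \big) ,
\end{equation}
where the sum is over the steps she takes, and $(s,i)$ is the step of acquiring $i$ at history $s$.

\begin{lemma} \label{lemma:steps}
Consider a sequential agent.
\begin{enumerate}
  \item[(a)] If, at all histories, $g_i \geq \kappa_i$ for $i \in B$ and $g_i = 0$ for $i \notin B$, then the menu elicits $B$.
  \item[(b)] If the menu elicits $B$, then $g_i(s_{B \setminus \{i\}}) \geq \kappa_i$ for all $i \in B$ and all histories $s_{B \setminus \{i\}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take any plan, and extend it so that it finishes by acquiring all missing signals of $B$.
By (\ref{eqn:telescope}), its utility does not fall.
The extended plan can also be carried out by acquiring $B$ first and then following the original tree, skipping purchases already made.
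This always leads to the same final history, hence to the same utility.
In the new order, each step after $B$ contributes $-\kappa_i < 0$ to (\ref{eqn:telescope}).
So stopping after $B$ is at least as good.

(b) The agent can acquire $B$ with $i$ last, and omit $i$ only at the given history $s$.
This changes her utility by $q(s)(\kappa_i - g_i(s))$, and $q(s) > 0$.
\end{proof}

Finally, we define a family of cones.
Informally, the agent submits a guess $x \in \Omega$, and the principal then checks a random set $D$ of coordinates.
He pays only if all checked coordinates are right, at odds that are fair \emph{given the unchecked coordinates}.
This conditioning removes any advantage from correlation.

\begin{definition}[Spot-check cone]
Let $\theta \in [0,1]^n$, and let the random set $D$ contain each $i$ independently with probability $\theta_i$.
The menu $G_\theta$ consists of the contracts
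\[ t_x(\omega) = \E_{D} \left[ \frac{\one[\omega_D = x_D]}{p_0(\omega_D \mid \omega_{N \setminus D})} \right], \qquad x \in \Omega , \]
where the term for $D = \emptyset$ equals $1$.
\end{definition}
If $\theta = (1,\dots,1)$, then $G_\theta(p) = \max_\omega p(\omega)/p_0(\omega)$.

\begin{lemma} \label{lemma:cone}
The menu $G_\theta$ is a PPC at $p_0$.
It satisfies $V(A) = \prod_{i \in A} (1 + \theta_i (L_i - 1))$ for all $A$.
At every history, $g_i \geq \theta_i (L_i - 1)$, and $g_i = 0$ if $\theta_i = 0$.
\end{lemma}
\begin{proof}
Since $p_0(\omega)/p_0(\omega_D \mid \omega_{N \setminus D})$ is the marginal probability of $\omega_{N \setminus D}$,
\[ \sum_\omega p_0(\omega) \, t_x(\omega) \, P(s_A \mid \omega) = \E_D \Big[ q(s_{A \setminus D}) \prod_{j \in A \cap D} P_j(s_j \mid x_j) \Big] . \]
For $A = \emptyset$ this equals $1$ for every $x$, so the menu is a PPC at $p_0$.
In general, choosing each $x_j$ to maximize $P_j(s_j \mid \cdot)$ maximizes the terms for all $D$ at once.
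Therefore
\[ U(s_A) = \E_D u_D(s_A), \qquad \text{where } u_D(s_A) = q(s_{A \setminus D}) \prod_{j \in A \cap D} m_j(s_j) . \]
Summing over $s_A$ gives $V(A) = \E_D L_{A \cap D}$, which is the stated product.

For $i \notin A$, the sum $\sum_{\sigma \in \Sigma_i} u_D(s_A,\sigma)$ equals $L_i u_D(s_A)$ if $i \in D$, and $u_D(s_A)$ otherwise.
Hence
\[ g_i(s_A) = (L_i - 1) \E_D \left[ \one[i \in D] \, \frac{u_D(s_A)}{q(s_A)} \right] . \]
This is zero if $\theta_i = 0$.
Bounding $P_j(s_j \mid \omega_j)$ by $m_j(s_j)$ for $j \in A \cap D$ in the definition of $q(s_A)$ shows that $q(s_A) \leq u_D(s_A)$.
So $g_i(s_A) \geq \theta_i(L_i - 1)$.
\end{proof}

\section{Simultaneous Acquisition}
Here the principal minimizes $V(B)$ subject to $V(B) - c(B) \geq V(A) - c(A)$ for all $A \subseteq N$.
It turns out that one cone is the best defense against all of these deviations together.

\begin{theorem} \label{thm:sim}
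For every full-support prior, monotone cost function $c$, and nonempty target $B$,
\begin{equation} \label{eqn:sim}
  \OPTsim = \max_{\emptyset \neq D \subseteq B} \frac{c(B) - c(B \setminus D)}{1 - 1/L_D} .
\end{equation}
An optimal menu is the PPC $(\OPTsim / L_B) \, G_\theta$, where $\theta$ is the indicator vector of $B$.
\end{theorem}
\begin{proof}
Let $v$ be the right side of (\ref{eqn:sim}).
If a menu elicits $B$ and $D \subseteq B$, then Lemma \ref{lemma:forge} gives
\[ c(B) - c(B \setminus D) \leq V(B) - V(B \setminus D) \leq V(B) (1 - 1/L_D) . \]
So $V(B) \geq v$.

Now consider the menu $(v/L_B) G_\theta$.
Take any $A \subseteq N$ and let $D = B \setminus A$.
By Lemma \ref{lemma:cone}, $V(B) = v$ and $V(A) = v L_{A \cap B}/L_B = v/L_D$.
Thus
\[ V(B) - V(A) = v(1 - 1/L_D) \geq c(B) - c(B \setminus D) \geq c(B) - c(A) , \]
by the definition of $v$ and then monotonicity.
So this menu elicits $B$ at payment $v$.
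\end{proof}

For $n = 1$, the scale $\OPTsim/L_B$ is $\kappa/(L-1)$, and we recover (\ref{eqn:pw}).
With additive costs, the maximum can be found by sorting.

\begin{corollary} \label{cor:additive}
For additive costs, the maximum in (\ref{eqn:sim}) is attained by a set of the form $\{ i \in B : \kappa_i / \ln L_i \geq \gamma \}$.
Moreover, $\max\{K,\rho\} \leq \OPTsim \leq K + \rho$.
\end{corollary}
\begin{proof}
Let $v = \OPTsim$, $\kappa(D) = \sum_{i \in D} \kappa_i$, and $\ell(D) = \ln L_D$.
The function $f(D) = \kappa(D) - v(1 - e^{-\ell(D)})$ is nonpositive on subsets of $B$, and its nonempty zeros are the maximizers in (\ref{eqn:sim}).
Let $D^*$ be one of them.
Put $\gamma = v e^{-\ell(D^*)}$ and $w(D) = \kappa(D) - \gamma \ell(D)$.
By convexity of the exponential, $f(D) \geq w(D) - w(D^*)$.
The stated set maximizes the additive function $w$, so it is a zero of $f$.
It is nonempty because $w(D^*) = v\big(1 - (1 + \ell(D^*)) e^{-\ell(D^*)}\big) > 0$.

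The ratio in (\ref{eqn:sim}) equals $\kappa(D) + \kappa(D)/(L_D - 1)$.
Taking $D$ to be $B$ or a singleton gives the lower bound.
The upper bound follows from $L_D - 1 \geq \sum_{i \in D} (L_i - 1)$.
\end{proof}

In particular, if all signals in $B$ share the same cost and the same $L_i$, then $\OPTsim = K/(1 - 1/L_B)$.

\section{Sequential Acquisition}
From now on, costs are additive.
The cone of Theorem \ref{thm:sim} does badly in Example \ref{example:erasure} because the stakes grow by a constant factor with every finding.
An agent with no findings then has little to work for.
Checking fewer coordinates slows this growth.

\subsection{A closed-form menu}
Define
\[ \Phi(K,\rho) = \min_{a \geq \rho} \, a e^{K/a} = \begin{cases} eK & \text{if } K \geq \rho, \\ \rho \, e^{K/\rho} & \text{if } K < \rho. \end{cases} \]

\begin{theorem} \label{thm:seq}
Fix a full-support prior, additive costs, and any $a \geq \rho$.
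Let $\theta_i = \rho_i/a$ for $i \in B$ and $\theta_i = 0$ otherwise.
Then the PPC $a G_\theta$ elicits $B$ from a sequential agent, with expected payment $a \prod_{i \in B} (1 + \kappa_i/a)$.
Consequently,
\[ \OPTsim \leq \OPTseq \leq \Phi(K,\rho) \leq e \cdot \OPTsim . \]
\end{theorem}
\begin{proof}
We have $\theta \in [0,1]^n$, and $\theta_i (L_i - 1) = \kappa_i/a$ for $i \in B$.
By Lemma \ref{lemma:cone}, the menu $aG_\theta$ has the stated payment and satisfies the hypothesis of Lemma \ref{lemma:steps}(a).
The payment is at most $a e^{K/a}$.
At $a = \max\{K,\rho\}$, this bound is $\Phi(K,\rho) \leq e \max\{K,\rho\}$.
Corollary \ref{cor:additive} completes the proof.
\end{proof}

Like (\ref{eqn:pw}), this menu depends on the signals only through their costs and the numbers $L_i$.
For $n=1$ and $a = \rho$, it is (\ref{eqn:pw}).

\subsection{A matching lower bound}
Even a principal who uses every detail of the signals cannot improve the guarantee.

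\begin{theorem} \label{thm:tight}
For all $K,\rho,\epsilon > 0$, there is an instance with parameters $K$ and $\rho$ in which
\[ \OPTseq \geq (1-\epsilon) \, \Phi(K,\rho) \qquad \text{and} \qquad \OPTsim \leq (1+\epsilon) \, \frac{K}{1 - e^{-K/\rho}} . \]
It has independent binary coordinates, identical signals and costs, and $B = N$.
Consequently, the supremum of $\OPTseq/\OPTsim$ over all instances with additive costs is exactly $e$.
\end{theorem}

The proof plays two constraints against each other.
Incentives force the payment to grow at least linearly in the \emph{number} of findings.
Limited liability forces it to be log-convex in the \emph{strength} of the findings.
We use a signal with many scales of strength, for which deleting most findings is nearly the same as weakening all of them.
Growth that starts linearly must then continue exponentially.

\begin{proof}
Let $\Lambda = K/\rho$.
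Fix $\tau \in (0,1)$ and an integer $J \geq 2$.
We let $n \to \infty$ with these held fixed.

\emph{The instance.}
For small $\beta > 0$, let $\nu$ be the distribution with mass $\beta \tau^{-j}$ at the point $\tau^j$ for $j = 0,\dots,J-1$, and its remaining mass at $0$.
Then
\[ Z := \E_{Y \sim \nu} e^Y = 1 + \beta M, \qquad \text{where } M = \sum_{j=0}^{J-1} \tau^{-j} \big( e^{\tau^j} - 1 \big) \geq J . \]
Let $\Omega_i = \{0,1\}$, with $P_i(y \mid 0) = \nu(y)$ and $P_i(y \mid 1) = \nu(y) e^y/Z$.
For small $\beta$, we have $\nu(0) > 0$ and $1 < Z < e^{\tau^{J-1}}$.
So $y = 0$ is the only realization that is likelier under $0$ than under $1$, and
\[ L_i - 1 = \nu(0) (1 - 1/Z) = \beta M + O(\beta^2) . \]
By continuity, for large $n$ we can choose $\beta = \beta_n$ so that $L_i - 1 = \Lambda/n$ and $n\beta \to \Lambda/M$.
Let $\kappa_i = K/n$, so that $\rho_i = \rho$.
Let the coordinates be independent with $\Pr[W_i = 1] = n^{-2}$, so that $p_0(\mathbf{0}) \to 1$.
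By Corollary \ref{cor:additive},
\[ \OPTsim = \frac{K}{1 - (1 + \Lambda/n)^{-n}} \longrightarrow \frac{K}{1 - e^{-\Lambda}} . \]

\emph{Consequences of limited liability.}
Take any menu $T$ that elicits $N$ from a sequential agent.
For all $y \in \reals^n$, define
\[ F(y) = \max_{t \in T} \sum_{\omega} p_0(\omega) \, t(\omega) \prod_{i : \omega_i = 1} \frac{e^{y_i}}{Z} . \]
This is a maximum of nonnegative combinations of the functions $e^{\omega \cdot y}$.
It therefore has three properties, the last by H\"older's inequality:
\begin{enumerate}
  \item[(i)] $F$ is nondecreasing in each coordinate.
  \item[(ii)] Raising one coordinate by $u \geq 0$ multiplies $F$ by at most $e^u$.
  \item[(iii)] $F(\tau y) \leq a^{1-\tau} F(y)^\tau$, where $a := F(\mathbf{0})$.
\end{enumerate}
By (\ref{eqn:U}), a complete history $y$ has $U(y) = \nu^n(y) F(y)$, where $\nu^n$ is the product measure.
So the expected payment is $V(N) = \E_{\nu^n} F$.

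\emph{Consequences of incentives.}
A history $y_{-i}$ that lacks only signal $i$ satisfies
\[ U(y_{-i}) = \nu^{n-1}(y_{-i}) \, F(y_{-i}, \ln Z) \geq \nu^{n-1}(y_{-i}) \, F(y_{-i}, 0), \qquad q(y_{-i}) \geq p_0(\mathbf{0}) \, \nu^{n-1}(y_{-i}) . \]
Let $K' = p_0(\mathbf{0}) K$.
Lemma \ref{lemma:steps}(b) now gives, for every such history,
\begin{equation} \label{eqn:marginal}
  \E_{Y \sim \nu} F(y_{-i}, Y) - F(y_{-i}, 0) \geq K'/n .
\end{equation}
At $y_{-i} = \mathbf{0}$, the left side is at most $(Z-1) a$ by (ii).
Hence $a \geq K'/(n \beta M)$, and this bound tends to $\rho$.
So there are positive numbers $\eta_n \to 1$, not depending on the menu, with $a \geq \eta_n \rho$ and $K' \geq \eta_n K$.

\emph{Deleting findings.}
Let $\nu_1$ be the law of a draw from $\nu$ that is kept with probability $\tau$ and replaced by $0$ otherwise.
Starting from $\mathbf{0}$, replace the coordinates one at a time by independent draws from $\nu_1$.
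By (\ref{eqn:marginal}), each replacement raises the expectation of $F$ by at least $\tau K'/n$.
Thus
\begin{equation} \label{eqn:thin}
  \E_{\nu_1^n} F \geq a + \tau K' .
\end{equation}

\emph{Weakening findings.}
Let $\nu_2$ have mass $\beta \tau^{1-j}$ at $\tau^j$ for $j = 1,\dots,J-1$, and its remaining mass at $0$.
It arises from $\nu_1$ by moving the mass $\tau\beta$ at the point $1$ to $0$.
If $f$ is $F$ viewed as a function of one coordinate, then (ii) and (i) give
\[ \E_{\nu_1} f - \E_{\nu_2} f = \tau\beta \, \big( f(1) - f(0) \big) \leq \tau\beta (e-1) f(0) \leq 2\tau\beta \E_{\nu_2} f . \]
Applying this to each coordinate in turn yields $\E_{\nu_1^n} F \leq e^{2\tau\beta n} \E_{\nu_2^n} F$.

The distribution $\nu_2$ also arises from the law of $\tau Y$, for $Y \sim \nu$, by moving the mass at $\tau^J$ to $0$.
So (i), (iii), and Jensen's inequality give
\[ \E_{\nu_2^n} F \leq \E_{y \sim \nu^n} F(\tau y) \leq a^{1-\tau} \, V(N)^\tau . \]

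\emph{Conclusion.}
Combining the last two bounds with (\ref{eqn:thin}),
\[ V(N) \geq e^{-2\beta n} \, a \, (1 + \tau K'/a)^{1/\tau} \geq \eta_n e^{-2\beta n} \, a' \, (1 + \tau K/a')^{1/\tau} , \]
where $a' = a/\eta_n \geq \rho$.
Since $\ln(1+u) \geq u - u^2/2$ for $u \geq 0$, and $K/a' \leq \Lambda$, we have $(1 + \tau K/a')^{1/\tau} \geq e^{K/a' - \tau\Lambda^2/2}$.
Also $n\beta \to \Lambda/M \leq \Lambda/J$.
The menu was arbitrary, so
\[ \liminf_{n \to \infty} \OPTseq \geq e^{-2\Lambda/J - \tau\Lambda^2/2} \, \Phi(K,\rho) . \]
Taking $\tau$ small, $J$ large, and then $n$ large proves the two inequalities.
For $K \geq \rho$, they give ratios $\OPTseq/\OPTsim$ of at least $\frac{1-\epsilon}{1+\epsilon} \, e (1 - e^{-K/\rho})$, which can be made arbitrarily close to $e$.
Theorem \ref{thm:seq} is the matching upper bound.
\end{proof}

\section{Bounded Rent for All Plans} \label{sec:rent}
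The signals in Theorem \ref{thm:tight} become weaker as $n$ grows.
For signals of a fixed kind, the principal can do much better by reimbursing each signal exactly, in expectation.

\subsection{Results}
We need a constant for each signal.
Take $x,x' \in \Omega_i$ with $P_i(\cdot \mid x) \neq P_i(\cdot \mid x')$, and consider the ratios $P_i(\sigma \mid x')/P_i(\sigma \mid x) \in [0,\infty]$, ignoring any of the form $0/0$.
Let $H$ be the set of realizations with the largest ratio.
Let $\gamma$ be the maximum of $1$ and the ratios outside $H$.
The largest ratio exceeds $\gamma$, so
\begin{equation} \label{eqn:C}
  C_i(x,x') = \frac{\gamma}{P_i(H \mid x') - \gamma P_i(H \mid x)}
\end{equation}
is positive and finite.
Every $x$ has such a partner $x'$, because $L_i > 1$.
Define $C_i = \max_x \min_{x'} C_i(x,x')$, which depends only on $P_i$.

\begin{definition}[Blank, separated]
A realization $\sigma \in \Sigma_i$ is \emph{blank} if $P_i(\sigma \mid \cdot)$ is constant.
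Signal $i$ is \emph{separated} if for each non-blank $\sigma$ there is an $x_\sigma \in \Omega_i$ that minimizes $P_i(\sigma' \mid \cdot)$ for all $\sigma' \neq \sigma$.
\end{definition}
Such an $x_\sigma$ necessarily maximizes $P_i(\sigma \mid \cdot)$.
Every signal with two realizations is separated.
So is any signal that reports $W_i$ with a fixed probability and otherwise draws from a fixed distribution.
This includes \emph{erasure signals}, whose fallback is a blank.

\begin{theorem} \label{thm:rent}
Fix a full-support prior and additive costs.
Let $R > \max_{i \in B} \kappa_i C_i$, or let $R = \rho$ if all signals in $B$ are separated.
Then one menu elicits every plan that uses only signals in $B$, with expected payment equal to the plan's expected cost plus $R$.
In particular, $\OPTseq \leq K + R$.

If every signal in $B$ is separated and has a blank realization, then $\OPTseq = K + \rho$.
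\end{theorem}

The menu leaves the agent indifferent among these plans.
Multiplying it by $1+\epsilon$ makes acquiring exactly $B$ strictly better than any alternative, by the proof of Lemma \ref{lemma:steps}(a).

\subsection{Construction of the menu}
We first reduce to independent coordinates, and then to a single coordinate.
For this we allow auxiliary priors $\mu$ without full support, and define $q$ and $U$ by the same sums with $\mu$ in place of $p_0$.
Let $k_i = \kappa_i$ for $i \in B$ and $k_i = 0$ otherwise.
With $R$ fixed, call $\mu$ \emph{good} if some menu satisfies, under $\mu$,
\begin{equation} \label{eqn:good}
  U(\emptyset) = R \qquad \text{and} \qquad \sum_{\sigma \in \Sigma_i} U(s_A,\sigma) - U(s_A) = k_i \, q(s_A) \quad \text{for all } s_A \text{ and } i \notin A .
\end{equation}

\begin{lemma} \label{lemma:mix}
If the full-support prior $p_0$ is a finite convex combination $\sum_j \lambda_j \mu^j$ of good priors, then $p_0$ is good.
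\end{lemma}
\begin{proof}
Let $T^j$ be a menu for $\mu^j$, with associated functions $U^j$ and $q^j$.
Under $p_0$, offer all contracts of the form
\[ t(\omega) = \frac{1}{p_0(\omega)} \sum_j \lambda_j \, \mu^j(\omega) \, t^j(\omega), \qquad t^j \in T^j . \]
The maximum in (\ref{eqn:U}) separates over $j$, so $U = \sum_j \lambda_j U^j$.
Also $q = \sum_j \lambda_j q^j$.
Averaging the conditions (\ref{eqn:good}) proves the claim.
\end{proof}

In the next lemma, the agent places a bet on each coordinate.
The bets multiply while their prizes add, so one stake $R$ backs all of them.
We write $\bot$ for a signal that was not acquired, and set $\mu_i(\cdot \mid \bot) = \mu_i$.
For each $i$, the symbols $\sigma,\sigma'$ range over $\bot$ and the realizations with positive probability under $\mu_i$.

\begin{lemma} \label{lemma:stack}
Let $\mu = \mu_1 \times \dots \times \mu_n$.
Suppose that for each $i$ there are bets $z_{i,\sigma} : \Omega_i \to \reals_{\geq 0}$ and prizes $b_i(\sigma) \geq 0$, with $b_i(\bot) = 0$ and $\E_\mu b_i(S_i) = k_i$.
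Let $\zeta_i(\sigma \mid \sigma')$ be the expectation of $z_{i,\sigma}$ under the posterior $\mu_i(\cdot \mid \sigma')$.
Suppose that for all $i,\sigma,\sigma'$,
\begin{equation} \label{eqn:bets}
  \zeta_i(\sigma \mid \sigma) = 1, \qquad \zeta_i(\sigma \mid \sigma') \leq 1, \qquad \big( R + b_i(\sigma) \big) \, \zeta_i(\sigma \mid \sigma') \leq R + b_i(\sigma') .
\end{equation}
Then $\mu$ is good.
\end{lemma}
\begin{proof}
For each report $(\sigma_1,\dots,\sigma_n)$, offer the contract $\big( R + \sum_i b_i(\sigma_i) \big) \prod_i z_{i,\sigma_i}(\omega_i)$.
Take a history $s_A$ of positive probability, and put $s_i = \bot$ for $i \notin A$.
The posterior is a product, so the report is worth
\[ \Big( R + \sum_i b_i(\sigma_i) \Big) \prod_i \zeta_i(\sigma_i \mid s_i) . \]
Let $u = \sum_{j \neq i} b_j(\sigma_j) \geq 0$.
The two inequalities in (\ref{eqn:bets}) give $(R + u + b_i(\sigma_i)) \, \zeta_i(\sigma_i \mid s_i) \leq R + u + b_i(s_i)$.
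So replacing $\sigma_i$ by $s_i$ never lowers the value of a report.
Doing so for every $i$ shows that $U(s_A) = q(s_A) \big( R + \sum_{i \in A} b_i(s_i) \big)$.
Histories of probability zero have $U = 0$.
The signals are independent under $\mu$, so (\ref{eqn:good}) follows.
\end{proof}

The \emph{safe bet} $z_{i,\sigma} \equiv 1$ with prize $b_i(\sigma) = 0$ satisfies (\ref{eqn:bets}) against every $\sigma'$.

\begin{proof}[Proof of Theorem \ref{thm:rent}]
We first show that $p_0$ is good.

\emph{Decomposing the prior.}
For each $i$ and $x \in \Omega_i$, we choose a distribution $\pi_{i,x}$ on $\Omega_i$.
In the general case, it is the point mass on an $x'$ that minimizes $C_i(x,x')$.
In the separated case, it is uniform.
With $\delta_x$ the point mass on $x$, define for $\omega \in \Omega$ and $\xi \in (0,1)$ the product prior
\[ \mu^\omega = \prod_{i} \big( (1-\xi) \, \delta_{\omega_i} + \xi \, \pi_{i,\omega_i} \big) . \]
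The stochastic matrix $Q_\xi$ with rows $\mu^\omega$ tends to the identity as $\xi \to 0$.
Since $p_0$ is positive, the vector $\lambda = p_0 Q_\xi^{-1}$ is well defined and positive for small $\xi$.
It satisfies $p_0 = \sum_\omega \lambda_\omega \mu^\omega$, and so it sums to one.

By Lemma \ref{lemma:mix}, it suffices to verify the hypotheses of Lemma \ref{lemma:stack} for each of the finitely many $\mu^\omega$, for all small $\xi$.
Signals outside $B$ receive only safe bets.
Fix $i \in B$, let $\mu_i = (1-\xi)\delta_x + \xi \pi_{i,x}$, and let $q_\xi$ be the law of $S_i$ under $\mu_i$.

\emph{The general case.}
Let $x'$, $H$, and $\gamma$ be as in (\ref{eqn:C}).
Put $r(\sigma) = \mu_i(x' \mid \sigma)/\xi$.
Thus $r(\bot) = 1$, and otherwise $r(\sigma) = P_i(\sigma \mid x')/q_\xi(\sigma)$.
On $H$, this takes the constant value $r^* = P_i(H \mid x')/q_\xi(H)$.
Outside $H$ it is at most $\gamma$, because there $P_i(\sigma \mid x') \leq \gamma P_i(\sigma \mid x)$, and $\gamma \geq 1$.

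Give each $\sigma \in H$ the bet $\one[\omega_i = x']/(\xi r^*)$ and the prize $b = \kappa_i/q_\xi(H)$.
Give every other $\sigma$ the safe bet.
The expected prize is $\kappa_i$.
For $\sigma \in H$, we have $\zeta_i(\sigma \mid \sigma') = r(\sigma')/r^*$.
If $\sigma' \in H$, then (\ref{eqn:bets}) holds with equality.
If $\sigma' \notin H$, both inequalities follow from $(R+b)\gamma \leq R r^*$, which rearranges to
\[ R \, \big( P_i(H \mid x') - \gamma \, q_\xi(H) \big) \geq \gamma \kappa_i . \]
This holds for small $\xi$, since $q_\xi(H) \to P_i(H \mid x)$ and $R > \kappa_i C_i(x,x')$.

\emph{The separated case.}
Now $\mu_i$ has full support.
For $\sigma \in \Sigma_i$, put $r(\sigma) = m_i(\sigma)/q_\xi(\sigma) \geq 1$.
Give each non-blank $\sigma \in \Sigma_i$ the bet $\one[\omega_i = x_\sigma]/\mu_i(x_\sigma \mid \sigma)$ and the prize $\rho_i (r(\sigma) - 1)$.
Give $\bot$ and the blanks the safe bet.
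Blanks have $r(\sigma) = 1$, so the expected prize is $\rho_i (L_i - 1) = \kappa_i$.

Let $\sigma \in \Sigma_i$ be non-blank and let $\sigma' \neq \sigma$.
Then $\mu_i(x_\sigma \mid \sigma) = r(\sigma) \mu_i(x_\sigma)$, while separation gives $\mu_i(x_\sigma \mid \sigma') \leq \mu_i(x_\sigma)$.
Hence $\zeta_i(\sigma \mid \sigma') \leq 1/r(\sigma) \leq 1$.
As $R \geq \rho_i$, we have $R + \rho_i(r(\sigma) - 1) \leq R \, r(\sigma)$, which gives the last part of (\ref{eqn:bets}).

\emph{Elicitation.}
So $p_0$ is good.
That is, some menu has $G(p_0) = R$ and $g_i = k_i$ at every history.
By (\ref{eqn:telescope}), every plan has utility at most $R$, with equality if it uses only signals in $B$.
This proves the first statement.

\emph{The lower bound.}
Suppose every signal in $B$ has a blank, and take any menu that elicits $B$ from a sequential agent.
Fix $i \in B$.
If all signals in $B \setminus \{i\}$ are blank, the posterior is still $p_0$.
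Lemmas \ref{lemma:steps}(b) and \ref{lemma:forge} at that history give $\kappa_i \leq (L_i - 1) G(p_0)$.
Thus $G(p_0) \geq \rho$.
The agent could acquire nothing, so $V(B) - K \geq G(p_0) \geq \rho$.
\end{proof}

\section{Future Work} \label{sec:future}
The main remaining case is that of several signals about the same coordinate.
In our notation, this is a prior supported on $W_1 = \dots = W_n$.
Three examples with a common uniform bit show that it behaves differently.
\begin{itemize}
  \item \emph{Cones can fail.}
  Take two costly signals that each report the bit correctly with probability $3/4$.
  A PPC at the prior is an affine function plus a multiple of $|p - 1/2|$, and $\E |p - 1/2| = 1/4$ after either one signal or two.
  So no such cone elicits both signals, although a large multiple of a nonnegative quadratic score does.
  \item \emph{The gap can be infinite.}
  Take two costly signals that each reveal the bit with probability $1/2$ and are blank otherwise.
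  A large reward for a correct guess makes a simultaneous agent buy both.
  A sequential agent never buys the second after the first has revealed the bit.
  \item \emph{The value can be hard to compute.}
  Let $B = N$ and let every nonempty set cost $1$.
  Applying (\ref{eqn:pw}) to the whole bundle gives $\OPTsim = 1 + 1/d$, where $d$ is the total variation distance between two product distributions.
  Computing $d$ exactly is \#P-hard \citep{bhattacharyya2023}.
\end{itemize}

Within our model, we do not know whether $\OPTseq$ can be approximated to a factor below $e$ in time polynomial in $n$, even for independent coordinates.
Our menus may also make very large payments on rare outcomes, and it would be useful to know how the minimum expected payment rises under a cap.
Finally, one can restore the hidden action of \citet{pw2022} and ask which of these results survive.

\end{document}
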